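\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Efficient Bayesian Inference for Gaussian Copula Factor Models\\ from Mixed Data Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bayesian Gaussian copula factor (BGCF) approach of Cui, Bucur, Groot and Heskes, whose consistency theorem covers data that are complete or missing completely at random. We allow any unknown missing-at-random mechanism. For arbitrary margins, we prove that the posterior concentrates exponentially fast around the parameters that are observationally equivalent to the truth. For margins with finitely many atoms, we prove a Bernstein--von Mises theorem whenever the parameter is identifiable and its efficient information is nonsingular. The BGCF estimates are then asymptotically normal and semiparametrically efficient, and credible intervals have the nominal limiting coverage. The mechanism need not be monotone or smooth, and observation probabilities may vanish.
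\end{abstract}

\noindent\textbf{Keywords:} Gaussian copula factor model; extended rank likelihood; missing at random; Bernstein--von Mises theorem; semiparametric efficiency

\section{Introduction}

Confirmatory factor analysis relates a few unobserved traits to measured indicators. In applications the indicators are partly continuous and partly ordinal, their distributions are unknown, and some values are missing. The BGCF approach of \citet{cui} handles such data by combining a Gaussian factor model with the extended rank likelihood of \citet{hoff}. It uses only the order of the observed values within each variable.

Theorem~1 of \citet{cui} states that the resulting estimates are consistent for data that are complete or missing completely at random (MCAR). Two questions remain. The first concerns data missing at random (MAR), for which that paper gives simulations only. The second concerns standard errors and intervals, which its authors leave for future work with the conjecture that the posterior accounts well for the missing values. Both questions meet the same obstacle. Under MAR the chance of being observed depends on the values themselves, so the extended rank likelihood is in general not the probability of the observed ranks, even for continuous variables. The empirical margins are inconsistent as well.

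We answer both questions. Theorem~\ref{thm:cons} shows that the posterior is consistent under MAR at every identifiable parameter, for arbitrary margins. Theorem~\ref{thm:bvm}, the main result, shows that it is asymptotically normal, with an efficient centre and the efficient covariance. Asymptotically, no regular estimator does better, even one that uses the numerical values and knows the mechanism. This covers continuous, binary, ordinal, zero-inflated continuous and top-coded indicators.

Section~\ref{sec:back} recalls the missingness assumptions and earlier results. Section~\ref{sec:method} describes the model and states the theorems. Section~\ref{sec:ex} applies them to particular designs, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Missingness Mechanism}

Let $Y=(Y_1,\dots,Y_p)$, and let $R\subset\{1,\dots,p\}$ be the set of its observed coordinates. The data are $n$ independent copies $O_1,\dots,O_n$ of $O=(R,Y_R)$. They are MAR \citep{rubin} if, for every pattern $r$,
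\[
P(R=r\mid Y)=\pi_r(Y_r)\quad\text{almost surely},
\]
and MCAR if the $\pi_r$ are constant. We assume that the $\pi_r$ are measurable and that $P(j\in R)>0$ for each $j$.

\subsection{Large-Sample Theory for Rank Likelihoods}

For complete data, \citet{murray} prove posterior consistency at almost every correlation matrix. The proof in \citet{cui} builds on this result. For complete continuous data, \citet{hnw} prove local asymptotic normality of the rank likelihood, \citet{segers} construct efficient rank-based estimators, and \citet{nazari} state a Bernstein--von Mises theorem for directed graphical models. With ties, \citet{fg} obtain posterior concentration by assuming that the log likelihood converges to a well-separated contrast. In transformation regression, efficiency of the rank likelihood is known for continuous outcomes \citep{br} and for binary outcomes \citep{hb}.

The closest result under MAR is Theorem~3 of \citet{fk}. It states posterior consistency at almost every correlation matrix, with no rate or limit law. Its statement has no identifiability condition, and Section~\ref{sec:ex} shows that one is needed. Outside the rank likelihood, \citet{hamori} obtain asymptotically normal copula estimators under MAR by balancing covariates, and \citet{cn} obtain contraction rates for posteriors on densities. We know of no earlier limit law for the rank posterior under MAR.

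\section{Method}\label{sec:method}

\subsection{Gaussian Copula Factor Model}

\begin{defi}[\citealp{cui}; standardized form]
Let $C$ be a correlation matrix. Let row $j$ of $\Lambda$ have one free entry $\lambda_j$ in a known position and zeros elsewhere, and put $D=\mathrm{diag}(1-\lambda_j^2)$. The model is
\[
Z\sim\N(0,S),\qquad S=\Lambda C\Lambda^T+D,\qquad Y_j=F_j^{-1}(\Phi(Z_j)),
\]
where the margins $F_j$ are unknown. A factor with a single indicator has loading one.
\end{defi}

Let $\theta\in\R^d$ collect the remaining loadings and the interfactor correlations. It ranges over the set $\Theta$ on which $C$ is positive definite, these loadings lie in $(-1,1)$, and the first loading of each factor is positive. Our theorems use only that $\Theta$ is bounded and open, and that the correlation matrix $S(\theta)$ is continuous on $\bar\Theta$ and smooth and positive definite on $\Theta$. They therefore also cover unrestricted Gaussian copulas.

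The true parameter is $\theta_0\in\Theta$, the true margins are nondegenerate, and $P_r$ denotes the true law of $Y_r$. After a strictly increasing recoding, we take all margins to live on $[0,1]$.

\subsection{Inference from the Observed Ranks}

Let $\D$ be the set of arrays $(z_{ij})_{j\in R_i}$ such that $z_{ij}<z_{kj}$ whenever $Y_{ij}<Y_{kj}$ and both values are observed. For a prior $\Pi$ on $\Theta$, the likelihood and posterior are
\[
L_n(\theta)=\int_{\D}\prod_{i=1}^n\phi_{\theta,R_i}(z_i)\,dz,\qquad \Pi_n(d\theta)\propto L_n(\theta)\,\Pi(d\theta),
\]
where $\phi_{\theta,r}$ is the density of $Z_r$. BGCF takes the posterior mean $\hat\Sigma$ of the joint correlation matrix $\Sigma(\theta)$ of $Z$ and the factors $\eta$, and reports
\[
\hat C=\hat\Sigma_{\eta\eta},\qquad \hat\Lambda=\hat\Sigma_{Z\eta}\hat C^{-1},\qquad \hat D=\hat\Sigma_{ZZ}-\hat\Lambda\hat C\hat\Lambda^T .
\]
Its prior is induced by a $G$-Wishart law. Integrating out the scale parameters leaves a continuous positive density on $\Theta$. Like the proof in \citet{cui}, our results concern the exact posterior.

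\subsection{Theoretical Analysis}

\paragraph{Identifiability of $\theta$}
Let $\Theta_0$ be the set of $\theta\in\bar\Theta$ for which some Gaussian copula law $P'$ with matrix $S(\theta)$ satisfies
\begin{equation}\label{eq:id}
P'_r(B)\ge P_r(B)\quad\text{for all $r$ and all Borel sets }B\subset\{\pi_r>0\}.
\end{equation}
Clearly $\theta_0\in\Theta_0$.

\begin{thm}[Consistency under MAR]\label{thm:cons}
Let the margins and the MAR mechanism be arbitrary, and let $\theta_0$ lie in the support of $\Pi$.
\begin{enumerate}
\item[(i)] If $\mathcal K\subset\bar\Theta\setminus\Theta_0$ is closed, then $\limsup_n n^{-1}\log\Pi_n(\mathcal K)<0$ almost surely.
\item[(ii)] Every law $P'$ satisfying \eqref{eq:id} produces the true law of $O$ under some MAR mechanism.
\end{enumerate}
In particular, if the law of $O$ determines $\theta_0$ within $\bar\Theta$, then $\Theta_0=\{\theta_0\}$ and $(\hat C,\hat\Lambda,\hat D)$ is strongly consistent.
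\end{thm}

\paragraph{Efficient information}
Let $\alpha=(v,h)$, with $v\in\R^d$ and $h=(h_1,\dots,h_p)\in C_c^\infty(\R)^p$. For small $s$, draw $Z\sim\N(0,S(\theta_0+sv))$, solve $W_j+sh_j(W_j)=Z_j$, and put $Y_j=F_j^{-1}(\Phi(W_j))$. This path moves the copula and the margins. Keeping $\pi$ fixed, let $\ell_\alpha(O)$ be its score at $s=0$.

The efficient score $\psi$ is defined by letting $v^T\psi$ be the residual of $\ell_{(v,0)}$ after projection in $L^2$ on the closure of the scores $\ell_{(0,h)}$. Put $\Inf=\E\,\psi\psi^T$. By the convolution theorem \citep[Chapter~25]{vdv}, a regular $\sqrt n$-consistent estimator can exist only if $\Inf$ is nonsingular, and its limiting covariance is then at least $\Inf^{-1}$. This bound applies even when $\pi$ is known.

\begin{thm}[Bernstein--von Mises Theorem under MAR]\label{thm:bvm}
Let each margin have finitely many atoms, and let the MAR mechanism be arbitrary. Suppose that $\Theta_0=\{\theta_0\}$, that $\Inf$ is nonsingular, and that $\Pi$ has a density that is continuous and positive at $\theta_0$. Let $g_n$ be the posterior density of $\sqrt n(\theta-\theta_0)$, and put $\Delta_n=n^{-1/2}\sum_i\Inf^{-1}\psi(O_i)$. Then
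\[
\int(1+|u|^2)\,\big|g_n(u)-\N(u;\Delta_n,\Inf^{-1})\big|\,du\longrightarrow0\quad\text{in probability}.
\]
\end{thm}

\begin{coro}[Efficiency of BGCF]
Under these conditions the posterior mean satisfies $\sqrt n(\hat\theta-\theta_0)=\Delta_n+o_P(1)$, and $n$ times the posterior covariance tends to $\Inf^{-1}$ in probability. The estimates $(\hat C,\hat\Lambda,\hat D)$ are asymptotically normal and efficient. Equal-tailed credible intervals for a smooth function of $\theta$ with nonzero gradient at $\theta_0$ have the nominal limiting coverage.
\end{coro}

\begin{proof}
The statements on moments and coverage follow from Theorem~\ref{thm:bvm} and the central limit theorem. Since $\E\,\psi\ell_{(v,h)}=\Inf v$, Le Cam's third lemma shows that $\hat\theta$ is regular. Finally $\hat\Sigma=\Sigma(\hat\theta)+O_P(1/n)$, so the delta method applies.
\end{proof}

\paragraph{Checking the conditions}
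Let $A$ be a possibly empty set of continuous variables that are always observed. Call a pair $\{j,k\}$ \emph{covered} if there are a pattern $r\supset\{j,k\}$ and a set $B$ with $P(Y_A\in B)>0$ such that $\pi_r(Y_r)>0$ almost surely on $\{Y_A\in B\}$. Let $S^c(\theta)$ list the covered entries of $S(\theta)$.

\begin{prop}\label{prop:cov}
If $S^c(\theta)\ne S^c(\theta_0)$ for all $\theta\in\bar\Theta\setminus\{\theta_0\}$, then $\Theta_0=\{\theta_0\}$. If the margins have finitely many atoms and the derivative of $S^c$ at $\theta_0$ is injective, then $\Inf$ is nonsingular.
\end{prop}

When all pairs are covered, both conditions on $S^c$ follow from the identifying conditions of \citet{cui}: the loadings are nonzero, and each factor with exactly two indicators is correlated with another factor. Indeed, their formula $\lambda_j^2=s_{jk}s_{jl}/s_{kl}$, for indicators $j,k$ of one factor and a third variable $l$ with $s_{kl}\neq0$, recovers $\theta$ smoothly from $S$ near $S(\theta_0)$.

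\section{Application to Missingness Designs}\label{sec:ex}

\paragraph{Designs with overlap}
Take $A=\emptyset$. All pairs are covered under MCAR if each pair is observed together with positive probability. They are also covered under any MAR mechanism that gives a complete record positive conditional probability. No uniform lower bound is needed, so logistic dropout is included.

\paragraph{Designs without overlap}
In the simulations of \citet{cui}, $Y_{2j}$ is deleted whenever $Z_{2j-1}$ falls below a cutoff. If the odd-numbered variables are continuous, let them form $A$ and let $B$ be the event that all exceed the cutoff. Every pair is then covered.

\paragraph{A design without identification}
Let $p=2$ with an unrestricted correlation. Let $Y_1$ be binary, and let a continuous $Y_2$ be observed exactly in the $n_1$ rows with $Y_1=1$. These rows are exchangeable, so $L_n=\{\binom n{n_1}n_1!\}^{-1}$ for every correlation, and the posterior equals the prior. Thus MAR alone does not imply consistency.

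\section{Summary and Discussion}\label{sec:disc}

Under MAR, BGCF is consistent whenever the parameter is identifiable. With finitely many atoms and nonsingular information, it is also efficient and its posterior standard errors are asymptotically correct. This gives a large-sample answer to the conjecture of \citet{cui}.

The proof of Theorem~\ref{thm:bvm} uses a simple consequence of MAR: given the other variables, whether $Y_j$ is observed does not depend on $Y_j$. This permits a column-by-column comparison between the true latent values and one step of a data augmentation chain started from them. The chain contracts, so its stationary law is close to the true values too.

Some cases remain open. For margins with infinitely many atoms, such as unbounded counts, we prove consistency only. The dimension and the mechanism are fixed, and the rows are independent. We do not analyse Monte Carlo error, or the recentring and rescaling steps in the sampler of \citet{cui}.

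\section*{Appendix A: Proof of Theorem \ref{thm:cons}}

Let $\nu_r=\bigotimes_{j\in r}F_j$ and $p_r=dP_r/d\nu_r>0$. We omit the subscript for the full pattern. The Kullback--Leibler divergence $\mathrm{KL}(P_r\|\nu_r)$ is finite, because it is at most that of the latent Gaussian laws.

For each $j$, choose nested finite partitions of $[0,1]$, indexed by $m$, into intervals called \emph{bins}. Each bin is a single point, or has length and $F_j$-mass at most $1/m$. A \emph{cell} is a product of bins, and $c(O)$ is the cell containing $Y_R$. Put
\[
h_m=\E\log\{\nu_R(c(O))\,p_R(Y_R)\}.
\]
Let $N_n$ be the number of distinct arrays obtained by permuting the observed values within each bin of each column. Limits in $n$ below hold almost surely, and $o_m(1)$ denotes constants tending to zero as $m\to\infty$.

\paragraph{Step 1: the denominator}
Give the latent entries independent standard normal laws. The event that they lie in $\D$ and in the latent intervals of their bins has probability $N_n^{-1}\prod_i\nu_{R_i}(c(O_i))$. Let $\gamma$ be the law conditioned on this event, and put $c_\theta(z_r)=\phi_{\theta,r}(z_r)/\prod_{j\in r}\phi(z_j)$. Then
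\[
N_nL_n(\theta)\ge\prod_i\nu_{R_i}(c(O_i))\int\prod_ic_\theta(z_i)\,d\gamma .
\]
Under $\gamma$, the entries in single-point bins are independent truncated normals, independent of the rest.

Let $Z^0$ be the true latent array, and let $\bar\E$ denote expectation given the data. Form $\tilde Z$ by taking the entries in single-point bins from $Z^0$ and drawing the others independently from $\gamma$. By data processing, the divergence of its conditional law from $\gamma$ is at most $\sum_i\{\bar\E\log c_{\theta_0}(Z_i^0)-\log p_{R_i}(Y_{i,R_i})\}$. Jensen's inequality gives
\[
\log(N_nL_n(\theta))\ge\sum_i\log\{\nu_{R_i}(c(O_i))p_{R_i}(Y_{i,R_i})\}+\bar\E\sum_i\{\log c_\theta(\tilde Z_i)-\log c_{\theta_0}(Z^0_i)\}.
\]
Conditioning on the order within a bin does not change the law of a symmetric function of its entries. Comparing both arrays with the Gaussian mean of each bin, we get
\[
\limsup_n n^{-1}\bar\E\|\tilde Z-Z^0\|_2^2\le4\sum_j\sum_{b\text{ not a point}}F_j(b)\,\mathrm{Var}(Z_j\mid Y_j\in b)=o_m(1).
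\]
The function $\log c_\theta$ is quadratic, with coefficients continuous in $\theta$. Integrating over a small ball around $\theta_0$ therefore gives
\begin{equation}\label{eq:den}
\liminf_n n^{-1}\log\Big(N_n\int L_n\,d\Pi\Big)\ge h_m-o_m(1).
\end{equation}

\paragraph{Step 2: the numerator}
Assume $\Pi(\mathcal K)>0$, and let $L_n^m$ be the extended rank likelihood of the binned data. Let $Q_m$ be the law of $O$ that gives each pair (pattern, cell) its true probability and spreads it within the cell according to $\nu_r$. The bins generate the Borel sets and the divergences above are finite. Hence the true law $Q$ of $O$ satisfies $\mathrm{KL}(Q\|Q_m)\to0$.

Under $Q_m^n$ the $N_n$ rearrangements are equally likely. Up to null sets, their order constraints partition the order constraint of the binned data. So
\[
T_n=N_n\int_{\mathcal K}L_n\,d\Pi\Big/\int_{\mathcal K}L^m_n\,d\Pi
\]
has mean one under $Q_m^n$. By Markov's inequality and Borel--Cantelli, eventually $T_n\le n^2\prod_i(dQ/dQ_m)(O_i)$ under $Q$. Thus $\limsup_n n^{-1}\log T_n\le o_m(1)$.

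Let $w$ consist of one probability vector per column on the bins of positive $F_j$-mass. Let $P^{\theta,w}$ be the Gaussian copula law with matrix $S(\theta)$ whose margins put these masses on a fixed point of each bin. An array satisfying the binned order constraint falls in the prescribed bins for some cut points. Round these cut points to a grid of mesh $1/M$ on the uniform scale. A union bound gives
\[
L_n^m(\theta)\le \mathrm{const}(m,M)\,\sup_w\prod_i\{P^{\theta,w}_{R_i}(c(O_i))+2p/M\}.
\]
There are finitely many cell frequencies, and $(\theta,w)$ ranges over a compact set. Letting $n\to\infty$ and then $M\to\infty$ yields
\[
\limsup_nn^{-1}\log\sup_{\mathcal K}L_n^m\le h_m-\kappa_m,\qquad \kappa_m=\min_{\theta\in\mathcal K,\,w}\E\log\frac{p_R(Y_R)}{p_R^{\theta,w}(Y_R)} .
\]
Here $p^{\theta,w}$ is the $\nu$-density that is constant on cells and has the cell probabilities of $P^{\theta,w}$. Together with \eqref{eq:den}, this gives
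\[
\limsup_n n^{-1}\log\Pi_n(\mathcal K)\le-\kappa_m+o_m(1).
\]

\paragraph{Step 3: separation}
Since $\sum_r\pi_r=1$ $\nu$-almost everywhere, $(\pi_rp_r^{\theta,w})_r$ is a probability density for $O$. So $\kappa_m$ is a divergence and is nonnegative. To prove (i), it remains to exclude $\kappa_m\to0$.

Suppose this happens, with minimizers $(\theta_m,w_m)$. By Pinsker's inequality, $p_r^{\theta_m,w_m}\to p_r$ in $\nu_r$-measure on $\{\pi_r>0\}$. Along a subsequence, $\theta_m\to\theta\in\mathcal K$ and the margins converge weakly. Their quantile functions then converge almost everywhere, so $P^{\theta_m,w_m}$ converges weakly to a Gaussian copula law $P'$ with matrix $S(\theta)$. The laws $p^{\theta_m,w_m}\nu$ have the same limit, because the bins shrink. For continuous $g\ge0$, Fatou's lemma gives $\int g\,dP'_r\ge\int_{\{\pi_r>0\}}g\,dP_r$. Thus $\theta\in\Theta_0$, a contradiction.

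\paragraph{Step 4: proof of (ii)}
For $y\in[0,1]^p$, draw independent $\tilde Y_j$ from $F_j$ conditioned on the bin of $y_j$, or from $F_j$ itself if that bin is null. Put $\pi_r^m(y_r)=\E\,\pi_r(\tilde Y_r)$. These functions sum to one everywhere. By martingale convergence, $\pi_r^m\to\pi_r$ $P_r$-almost surely.

Along a subsequence, take weak-$*$ limits $\pi'_r$ in $L^\infty(P'_r)$. They form a MAR mechanism under $P'$. By \eqref{eq:id}, $\pi_r^mP'_r\ge\pi_r^m\one\{\pi_r>0\}P_r$ as measures, and so $\pi'_rP'_r\ge\pi_rP_r$. Summed over $r$, both sides have mass one. They are therefore equal. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:bvm}}

We fix notation, prove the theorem from Lemmas~\ref{lem:dir} and~\ref{lem:lat}, and then prove the lemmas. We use three standard facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{prekopa}.
\item For a density $e^{-V}$ on $\R^k$ with $\nabla^2V\succ0$, one has $\mathrm{Var}\,g\le\E[\nabla g^T(\nabla^2V)^{-1}\nabla g]$ \citep{bl}. Hence the Hessian of $-\log\int e^{-V(w,x)}dx$ is at least the conditional mean of $V_{ww}-V_{wx}V_{xx}^{-1}V_{xw}$.
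\item A log-concave random vector $u$ satisfies $\E|u|^2\lesssim(\E|u|)^2$ \citep{borell}.
\end{itemize}
Also, $-\log\{\Phi(t_2)-\Phi(t_1)\}$ has a positive definite Hessian in its finite arguments. Indeed, let $f_1,f_2$ be the truncated normal density at the endpoints and $\mu$ its mean. The Hessian form is
\begin{equation}\label{eq:probit}
f_1f_2(u_2-u_1)^2+f_1(\mu-t_1)u_1^2+f_2(t_2-\mu)u_2^2,
\end{equation}
where terms involving an infinite endpoint are omitted.

\subsection*{B1: Notation}

\paragraph{Splitting the latent vector}
Let $\sigma^2$ be half the smallest eigenvalue of $S(\theta_0)$. Write $Z=X+\sigma\xi$, with independent $X\sim\N(0,S(\theta_0)-\sigma^2I)$ and $\xi\sim\N(0,I)$, and generate $R$ from $Y$. The probability $P(j\notin R\mid X,\xi)=\sum_{r\not\ni j}\pi_r(Y_r)$ does not involve $\xi_j$. Hence
\begin{equation}\label{eq:ind}
\xi_j\text{ is independent of }(X_j,\one\{j\in R\}).
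\end{equation}
The subdensity $f_j$ of $Z_j$ on $\{j\in R\}$ is therefore a Gaussian location mixture. It is smooth, with $0<f_j\le\phi$ and $(\log f_j)''\ge-\sigma^{-2}$.

\paragraph{Segments}
Each atom of $F_j$ corresponds to an interval of latent values, which we call a \emph{tied} segment. The remaining intervals are \emph{free} segments, with union $E_j$. On $E_j$, the value of $Y_j$ determines $Z_j$. Let $\tau=(\tau_l)\in\R^K$ list the distinct finite endpoints of the segments of each column. A function evaluated at $\tau_l$ is always the one belonging to the column of $\tau_l$.

\paragraph{Scores}
For one observation, let $z$ denote its free latent entries and $\zeta$ its tied ones. Let $B(t)$ be the product of the segments of the tied entries, with endpoints moved from $\tau$ to $t$. For $\alpha=(v,h)$ define
\begin{align*}
U(z,t,\theta)&=-\log\int_{B(t)}\phi_{\theta,R}(z,\zeta)\,d\zeta,\\
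s_\alpha&=v^T\nabla_\theta\log\phi_{\theta,R}+\sum_{j\in R}\{h_j'+h_j\,\partial_j\log\phi_{\theta,R}\},\\
m_\alpha(z,t,\theta)&=\E_\theta[s_\alpha\mid z,\ \zeta\in B(t)]=\sum_{j\text{ free}}h_j'(z_j)-\nabla U\cdot(h(z),h(t),v).
\end{align*}
The last equality is integration by parts. When arguments are omitted, $U$, $m_\alpha$ and their derivatives are evaluated at the true free entries and $(\tau,\theta_0)$.

For $(t,\theta)$ near $(\tau,\theta_0)$, the conditional law of $\zeta$ is uniformly strongly log-concave with mode $O(1+|z|)$. Its $k$th moment is thus $O(1+|z|^k)$, and $|m_\alpha|\lesssim1+|z|^2$. Map $B(\tau)$ affinely onto $B(t)$. The derivatives of $U$ become sums of cumulants of polynomials in $(z,\zeta)$. So every derivative of $U$ and $m_\alpha$ is bounded by a polynomial in $|z|$.

Along the path $(u,g)$, the density of $O$ is proportional to
\[
\pi_R\exp\{-U(z+sg(z),\tau+sg(\tau),\theta_0+su)\}\prod_{j\text{ free}}(1+sg_j'(z_j)).
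\]
Hence $\ell_\alpha=m_\alpha$. By MAR, $m_\alpha(z+sg(z),\tau+sg(\tau),\theta_0+su)$ has mean zero under this density, since it is the conditional mean of a complete-data score. Differentiating at $s=0$ gives
\begin{equation}\label{eq:info}
\E[\nabla m_\alpha\cdot(g(z),g(\tau),u)]=-\E[\ell_\alpha\ell_{(u,g)}].
\end{equation}

\paragraph{Random thresholds}
With probability $1-O(e^{-cn})$, each segment contains at least three observed entries. For an array in $\D$, define $t_l$ as follows. If the segment just below $\tau_l$ is tied, $t_l$ is the largest of the entries that the data assign to it. Otherwise the segment just above is tied, and $t_l$ is the smallest of its entries. Let $J$ record the positions of these $K$ entries. Given $(J,t)$, membership in $\D$ says exactly that the other entries lie in their segments, with endpoints $t$, and that the free entries are in the observed order. \citet{hb} use this device for binary outcomes.

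\paragraph{Latent laws}
Let $\mu_\theta$ be the law with density proportional to $\one_\D\prod_i\phi_{\theta,R_i}$. Let $Z^0,X^0$ be the true latent arrays at the observed positions, and let $\mu^0$ be the law of $Z^0$ given the data. Write $W_b$ for the Wasserstein distance of order $b$ for the entrywise norm $\|\cdot\|_b$. Put
\[
\eps=\eps(\theta)=n^{-1/2}+|\theta-\theta_0|.
\]
Fix $a\in(7/4,2)$ close enough to $2$ for the lemmas below, and let $a'=a/(a-1)$.

\subsection*{B2: Proof of the Theorem}

We show that, for every sequence $r_n\to0$,
\begin{equation}\label{eq:main}
\nabla\log L_n(\theta)=\sum_i\psi(O_i)-n\Inf(\theta-\theta_0)+o_P(n\eps)\quad\text{uniformly in }|\theta-\theta_0|\le r_n .
\end{equation}
All order symbols below are uniform in this range. Fix $v\in\R^d$ and $\gamma>0$, and take $\alpha=(v,h)$ from Lemma~\ref{lem:dir}.

For small $s$, the maps $z_{ij}\mapsto z_{ij}+sh_j(z_{ij})$ preserve $\D$. This is the invariance used by \citet{br} and \citet{hnw}. Changing variables in $L_n$ and differentiating gives
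\[
v^T\nabla\log L_n(\theta)=\bar\E\sum_is_\alpha(Z_i).
\]
Here $\bar\E$ and $\bar P$ refer, given the data, to a $W_2$-optimal coupling of $Z\sim\mu_\theta$ and $Z^0\sim\mu^0$.

\paragraph{Step 1: the thresholds}
Put $u_l=\min(|t_l-\tau_l|,1)$. Consider the entries of $Z^0$ in the column of $\tau_l$ that lie within $u_l/2$ of $\tau_l$, on the side of $t_l$. Each differs from its counterpart in $Z$ by at least $u_l/2$. Their number is at least $cnu_l-\sqrt nT$, where $T$ is a multiple of a Kolmogorov statistic and $\E T^2=O(1)$. Therefore
\[
u_l^2\lesssim T^2/n+(\|Z-Z^0\|_2^2/n)^{2/3},
\]
and Lemma~\ref{lem:lat} gives $\bar\E u_l^2=O_P(\eps^{7/6})$.

Let $G=\{|t-\tau|\le r_0\}$ for a small constant $r_0$. Then $\bar P(G^c)=O_P(\eps^{7/6})$. Since $\|Z^0\|_2^2$ has mean and variance $O(n)$, Cauchy--Schwarz gives
\[
\bar\E\Big[\one_{G^c}\sum_i|s_\alpha(Z_i)|\Big]\lesssim n\bar P(G^c)+W_2^2(\mu_\theta,\mu^0)+O_P(1).
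\]
On $G$, condition on $(J,t)$ and the free entries $z_i$. In rows that do not meet $J$, the conditional mean of $s_\alpha$ is $m_\alpha(z_i,t,\theta)$. At most $K$ rows meet $J$, and $\bar\E\max_i|Z_i|^2\le O_P(\log n)+2W_2^2(\mu_\theta,\mu^0)$. Thus
\[
v^T\nabla\log L_n(\theta)=\bar\E\Big[\one_G\sum_im_\alpha(z_i,t,\theta)\Big]+O_P(n\eps^{7/6}).
\]

\paragraph{Step 2: linearization}
Put $\delta_i=z_i-z_i^0$. The true free entries $z_i^0$ are functions of the data, so the law of $(\delta_i)$ does not depend on the coupling. Lemma~\ref{lem:lat} therefore gives $\bar\E\sum_i|\delta_i|^a=O_P(n\eps^a)$.

Expand $m_\alpha$ to first order at $(z_i^0,\tau,\theta_0)$. Use the derivative bounds when $|\delta_i|\le1$, and the quadratic growth bound otherwise. On $G$, the remainder is at most a constant times
\[
w_i\big(|\delta_i|^{3/2}+|t-\tau|^2+|\theta-\theta_0|^2\big)+|\delta_i|^2,
\]
where $w_i$ is a polynomial in $|z_i^0|$. By H\"older's inequality, these remainders contribute $O_P(n\eps^{7/6})$ in total.

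The constant term is $\sum_i\ell_\alpha(O_i)+o_P(\sqrt n)$. The term in $t-\tau$ is $o_P(\sqrt n)$, because $\E\nabla_tm_\alpha=0$. By \eqref{eq:info} and the law of large numbers, the term in $\theta-\theta_0$ is $-n\E[\ell_\alpha\ell_{(\theta-\theta_0,0)}]+o_P(n\eps)$.

\paragraph{Step 3: the free entries}
For each column $j$ there remains the sum, over its free entries,
\[
\sum_i\{e_j(Z^0_{ij})+\tilde e_{ij}\}\,\bar\delta_{ij},\qquad \bar\delta_{ij}=\bar\E[\one_G\delta_{ij}],\qquad \tilde e_{ij}=\partial_{z_j}m_\alpha(O_i)-e_j(Z^0_{ij}),
\]
with $e_j$ as in Lemma~\ref{lem:dir}. By H\"older's inequality, the part with $e_j$ is at most $(\gamma+o_P(1))\Gamma_nn\eps$. Here $\Gamma_n$ is tight and does not depend on $\gamma$ or $h$.

For the other part, sort the entries by $Z_{ij}^0$ and cut them into consecutive blocks of length between $\sqrt n$ and $3\sqrt n$. Given column $j$ of $Z^0$ and its observed positions, the $\tilde e_{ij}$ are independent and centred. Let $M_n$ be the largest absolute partial sum within a block. Doob's inequality, summed over the blocks, gives $\E M_n^4=O(n^{3/2})$.

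The sorted sequence $\bar\delta_{ij}=\bar\E[\one_GZ_{ij}]-\bar P(G)Z^0_{ij}$ is a difference of nondecreasing sequences. Its total variation $\mathrm{TV}$ is at most
\[
4\max_i|Z^0_{ij}|+2\max_i|\bar\delta_{ij}|=O_P(\sqrt n\,\eps^{7/8}).
\]
Sum by parts in each block, around an entry where $|\bar\delta_{ij}|$ is smallest. This gives
\[
\Big|\sum_i\tilde e_{ij}\bar\delta_{ij}\Big|\le2M_n\Big(n^{-1/2}\sum_i|\bar\delta_{ij}|+\mathrm{TV}\Big)=O_P\big((n\eps)^{7/8}\big)=o_P(n\eps).
\]

Finally replace $\ell_\alpha$ by $v^T\psi$ in Step~2. This changes the constant term by a sum with standard deviation at most $\gamma\sqrt n$. It changes the term in $\theta-\theta_0$ by $O(\gamma n\eps)$, with a constant independent of $h$. Since $\gamma$ is arbitrary, \eqref{eq:main} follows.

\paragraph{Step 4: the posterior}
By Theorem~\ref{thm:cons}, we can choose $r_n\to0$ so slowly that $\sqrt nr_n\to\infty$ and $n\Pi_n(|\theta-\theta_0|>r_n)\to0$ in probability. As $\Theta$ is bounded, this region is negligible even with the weight $1+|u|^2$. For $|u|\le\sqrt nr_n$, integrating \eqref{eq:main} gives, uniformly,
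\[
\log\frac{L_n(\theta_0+u/\sqrt n)}{L_n(\theta_0)}=u^T\Inf\Delta_n-\tfrac12u^T\Inf u+o_P(1)(1+|u|^2).
\]
On this ball the prior density converges uniformly to its value at $\theta_0$. Since $\Delta_n$ is tight and $\Inf\succ0$, dominated convergence completes the proof. \qed

\subsection*{B3: Lemmas}

\begin{lemm}[Nearly Least Favourable Directions]\label{lem:dir}
For every $v$ and $\gamma>0$ there is an $h$ such that $\alpha=(v,h)$ satisfies
\[
\E\nabla_tm_\alpha=0,\qquad \max_j\|e_j\|_{L^{a'}(E_j,f_j)}\le\gamma,\qquad \|\ell_\alpha-v^T\psi\|_{L^2}\le\gamma,
\]
where $e_j(z)=\E[\partial_{z_j}m_\alpha\mid Z_j=z,\ j\in R]$.
\end{lemm}

\begin{proof}
Let $H$ be the Hessian of $U$ in $(z,t)$. Write $e^{-U}$ as an integral over $X_R$. By \eqref{eq:probit}, minus the logarithm of the integrand has a positive definite Hessian in $X_R$, $z$ and the finite endpoints of $B(t)$. By the Brascamp--Lieb inequality, $H$ is positive definite in $z$ and these endpoints. The same representation gives $p^{-1}I\preceq H_{zz}\preceq\sigma^{-2}I$.

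Let $\mathbb B=\prod_jL^a(E_j,f_j)\times\R^K$. For $\delta=((\delta_j),(d_l))\in\mathbb B$, let $\delta(O)$ list the values $\delta_j(Z_j)$ at the free entries of $O$, followed by the $d_l$. A smooth $g$ defines an element of $\mathbb B$ by restriction, with $d_l=g(\tau_l)$. Define the bounded functional
\[
\Psi_\alpha(\delta)=\E[\nabla_{z,t}m_\alpha\cdot\delta(O)].
\]
Its components are the $e_j$ and $\E\nabla_tm_\alpha$.

Let $\varsigma_l$ be $1$ if $\tau_l$ is the right end of a free segment, $-1$ if it is the left end of one, and $0$ otherwise. The identities $\E\ell_{(0,g)}=0$ give
\[
\E[\partial_{z_j}U\mid Z_j,\ j\in R]=-f_j'/f_j,\qquad \E\,\partial_{t_l}U=\varsigma_lf(\tau_l).
\]
Differentiating the formula for $m_\alpha$, we obtain
\begin{equation}\label{eq:Psi}
\Psi_{(0,h)}(\delta)=\sum_j\int_{E_j}(f_jh_j')'\delta_j-\sum_l\varsigma_l(fh')(\tau_l)\,d_l-\E[h(O)^TH\delta(O)].
\end{equation}
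With \eqref{eq:info}, this yields
\begin{equation}\label{eq:coer}
\E\ell_{(0,g)}^2=\sum_j\int_{E_j}f_jg_j'^2+\E[g(O)^THg(O)]\gtrsim\sum_j\int_{E_j}f_j(g_j'^2+g_j^2)+|g(\tau)|^2 .
\end{equation}
To see the inequality, note that every tied segment is observed with positive probability. So $\E[g(O)^THg(O)]$ controls $|g(\tau)|^2$. It then controls the free part, by $H_{zz}\succeq p^{-1}I$ and the triangle inequality.

We claim that the functionals $\Psi_{(0,h)}$ are dense in $\mathbb B^*$. As $\mathbb B$ is reflexive, it suffices to show that any $\delta$ annihilated by all of them is zero. The argument is a variant of the $L^p$ Liouville argument of \citet{yau}.

Put $\rho_j=\E[(H\delta(O))_{z_j}\mid Z_j,\ j\in R]\in L^a(E_j,f_j)$. Taking $h$ supported inside a free segment in \eqref{eq:Psi} shows that $(f_j\delta_j')'=f_j\rho_j$ there, as distributions. So $\delta_j$ is $C^1$ up to the finite endpoints, with a locally absolutely continuous derivative. Now integrate \eqref{eq:Psi} by parts for general $h$, and vary $h'(\tau_l)$ and $h(\tau_l)$. This gives
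\begin{equation}\label{eq:bc}
\delta(\tau_l)=d_l\ \text{ if }\varsigma_l\ne0,\qquad \E(H\delta(O))_{t_l}=-\varsigma_l(f\delta')(\tau_l),
\end{equation}
where the last expression is zero if $\varsigma_l=0$.

For $M>0$ let $\beta(x)=x\min(1,M/|x|)^{2-a}$, and put $\chi_j=f_j\delta_j'\beta(\delta_j)$. Since $\beta$ is increasing and Lipschitz, $\chi_j'\ge f_j\rho_j\beta(\delta_j)$. The right side is integrable by H\"older's inequality.

On a free segment unbounded above, $\liminf_{y\to\infty}\chi_j(y)\le0$. Otherwise the function $b(x)=\int_0^x\beta$ would satisfy $(b\circ\delta_j)'\ge c/f_j$ eventually. The bound $(\log f_j)''\ge-\sigma^{-2}$ would then give
\[
f_j(y)\,b(\delta_j(y))\ge cf_j(y)\int_{y-1/y}^y\frac{1}{f_j}\gtrsim\frac1y .
\]
This contradicts $\delta_j\in L^a(E_j,f_j)$, since $0\le b(x)\lesssim|x|^a$. Symmetrically, $\limsup_{y\to-\infty}\chi_j(y)\ge0$ on a free segment unbounded below. Integrating the inequality for $\chi_j'$ and using \eqref{eq:bc}, we get
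\begin{equation}\label{eq:diss}
\E[\beta(\delta(O))^TH\delta(O)]\le0,
\end{equation}
where $\beta$ acts on each coordinate.

For a vector $x\neq0$ and $\kappa=\min(1,M/\|x\|_\infty)^{2-a}$,
\[
\|\beta(x)-\kappa x\|_\infty\le\kappa\|x\|_\infty\max_{0\le s\le1}(s^{a-1}-s).
\]
The maximum tends to zero as $a\to2$. So for $a$ close enough to $2$, we have $\beta(x)^TH_{zz}x\ge0$ for all $x$ and $M$. Let $M\to\infty$ in \eqref{eq:diss}, using Fatou's lemma for the $H_{zz}$ term and dominated convergence for the others. We get $\E[\delta(O)^TH\delta(O)]\le0$, and hence $\delta=0$. This proves the claim.

We can thus make $\|\Psi_{(v,h)}\|$ arbitrarily small. The $\R^K$-components of the $\Psi_{(0,h)}$ form a dense subspace of $\R^K$, hence all of it. A small correction along $K$ fixed directions therefore makes $\E\nabla_tm_\alpha$ exactly zero. Finally, \eqref{eq:info} and \eqref{eq:coer} give
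\[
|\E\,\ell_\alpha\ell_{(0,g)}|\lesssim\|\Psi_\alpha\|\,\|\ell_{(0,g)}\|_{L^2}.
\]
The projection of $\ell_\alpha$ on the closure of the nuisance scores is $\ell_\alpha-v^T\psi$, so its norm is $O(\|\Psi_\alpha\|)$.
\end{proof}

\begin{lemm}[Recovery of the Latent Array]\label{lem:lat}
Uniformly for $\theta$ in a neighbourhood of $\theta_0$,
\[
W_a^a(\mu_\theta,\mu^0)=O_P(n\eps^a),\qquad W_2^2(\mu_\theta,\mu^0)=O_P(n\eps^{7/4}).
\]
\end{lemm}

\begin{proof}
We use contraction of a data augmentation step; see \citet{qh} for Wasserstein contraction of such samplers in probit regression. Let $M_{\theta,r}=I-\sigma^2S_r(\theta)^{-1}$, where $S_r$ is the submatrix on $r$. Near $\theta_0$ its eigenvalues lie in $[1/4,1-\sigma^2/p]$. For $b\in\{a,2\}$, its $\ell^b$ operator norm is at most $\kappa=p^{1/a-1/2}(1-\sigma^2/p)$. This is less than one when $a$ is close to $2$.

Given $Z\sim\mu_\theta$, draw independent rows $X_i\sim\N(M_{\theta,R_i}Z_i,\sigma^2M_{\theta,R_i})$. The law of $Z$ given $X$ is then $\mu(\cdot\mid X)$, defined as $\N(X,\sigma^2I)$ conditioned on $\D$. It does not depend on $\theta$ and is a product over columns. By MAR, given the data, $X^0$ arises from $Z^0$ by the same Gaussian step at $\theta_0$. Using common noise in the two steps,
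\[
W_b(\text{law of }X,\text{law of }X^0)\le\kappa W_b(\mu_\theta,\mu^0)+O_P(n^{1/b})\,|\theta-\theta_0|.
\]
Let $\mu^1$ be the mixture of $\mu(\cdot\mid X^0)$ given the data. By Lemma~\ref{lem:coup}(a), the left side bounds $W_b(\mu_\theta,\mu^1)$. Hence
\[
(1-\kappa)W_b(\mu_\theta,\mu^0)\le W_b(\mu^1,\mu^0)+O_P(n^{1/b})\,|\theta-\theta_0|.
\]
By MAR again, given $X^0$ and the data, the free entries of $Z^0$ are fixed and the tied entries are independent truncated normals. So we may couple column by column. Lemma~\ref{lem:col} gives $\E W_a^a(\mu^1,\mu^0)\lesssim n^{1-a/2}$ and $\E W_2^2(\mu^1,\mu^0)\lesssim n^{1/8}$, which proves both bounds.
\end{proof}

\begin{lemm}[Order-Constrained Gaussians]\label{lem:coup}
Let $\mu$ be $\N(x,\sigma^2I)$ conditioned on a set with nonempty interior, defined by constraints $z_i\le z_k$, $z_i\ge c_i$ and $z_i\le d_i$. Let $\mu'$ be another such law, with the same list of constraints and with parameters $x',c',d'$.
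\begin{enumerate}
\item[(a)] If $(c,d)=(c',d')$ and $b>1$, there is a coupling with $\|Z-Z'\|_b\le\|x-x'\|_b$.
\item[(b)] If $x=x'$ and corresponding bounds differ by at most $u$, there is a coupling with $\|Z-Z'\|_\infty\le u$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $V$ be $M$ times the sum of the squared constraint violations. Run the diffusion
\[
dZ=-(Z-x+\nabla V(Z))\,ds+\sigma\sqrt2\,dB
\]
and its primed version from the same point, with the same Brownian motion. Put $\Delta=Z-Z'$. For a convex $C^1$ function $\Upsilon$, each order penalty contributes a nonpositive amount to $\frac{d}{ds}\sum_i\Upsilon(\Delta_i)$, because
\[
\{(z_i-z_k)_+-(z_i'-z_k')_+\}\{\Upsilon'(\Delta_i)-\Upsilon'(\Delta_k)\}\ge0 .
\]
Take $\Upsilon(y)=|y|^b$ in (a) and $\Upsilon(y)=(|y|-u)_+^2$ in (b). The penalties for the bounds then contribute nonpositive amounts too. So
\[
\frac d{ds}\sum_i\Upsilon(\Delta_i)\le-\sum_i\Upsilon'(\Delta_i)(\Delta_i-x_i+x_i').
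\]
The asserted bounds therefore hold at all times, by H\"older's inequality in case (a). The potentials are strongly convex, so the diffusions converge in law to their Gibbs measures. These converge to $\mu$ and $\mu'$ as $M\to\infty$. Take a weak limit of the couplings.
\end{proof}

\begin{lemm}[One Column]\label{lem:col}
Let $x$ be column $j$ of $X^0$, and let $\mu_x$ be $\N(x,\sigma^2I)$ conditioned on the order constraints of that column. Let $\mu^0_x$ be the law of column $j$ of $Z^0$ given $X^0$ and the data. Then
\[
\E W_a^a(\mu_x,\mu_x^0)\lesssim n^{1-a/2},\qquad \E W_2^2(\mu_x,\mu^0_x)\lesssim n^{1/8}.
\]
\end{lemm}

\begin{proof}
In this proof $Z^0$, $\tau$ and $K$ refer to column $j$. Let $\mathcal X$ consist of $x$ and the observed positions. By \eqref{eq:ind}, $Z^0\mid\mathcal X\sim\N(x,\sigma^2I)$. Let $\mu^\tau$ be this law conditioned on the segment of each entry and on the order of the free entries. We compare both laws with $\mu^\tau$.

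\emph{From $\mu_x^0$ to $\mu^\tau$.} Form $\tilde Z$ by keeping the tied entries of $Z^0$ and redrawing the free ones from $\mu^\tau$. This couples the two laws. Moreover $\tilde Z\mid\mathcal X\sim\N(x,\sigma^2I)$, and $\tilde Z$ has the same ranks as $Z^0$.

Let $N(z)$ count the entries of $Z^0$ that are at most $z$, and put $\bar N(z)=\sum_i\Phi((z-x_i)/\sigma)$. Let $q_s$ be the generalized inverse of $(1-s)\bar N+sN$. Almost everywhere, $\partial_sq_s$ is zero if $q_s$ is a jump of $N$. Otherwise it equals $(\bar N-N)/\{(1-s)\bar N'\}$ evaluated at $q_s$. Minkowski's inequality in $s$ gives
\[
\int|q_1-q_0|^a\le a^a\int|N-\bar N|^a(\bar N')^{1-a}\,dz .
\]
This is the one-dimensional form of the transport bound in \citet{peyre} and \citet[Proposition~3]{lz}. Since $\Phi(1-\Phi)\lesssim\phi$, we have $\mathrm{Var}(N(z)\mid\mathcal X)\lesssim\bar N'(z)$. Also $\E\bar N'=nf_j\le n\phi$. The same bounds hold for $\tilde Z$, with the same $q_0$. As the ranks agree, Jensen's inequality gives
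\[
\E\|\tilde Z-Z^0\|_a^a\lesssim\int\E(\bar N')^{1-a/2}\,dz\le n^{1-a/2}\int\phi^{1-a/2}\,dz .
\]
Truncating the entries at $\log n$, we also get $\E\|\tilde Z-Z^0\|_2^2\lesssim n^{1-a/2}\log n\lesssim n^{1/8}$.

\emph{From $\mu^\tau$ to $\mu_x$.} If $K=0$ these laws coincide. Otherwise, let $e^{-V(t)}$ be the $\N(x,\sigma^2I)$-probability that all entries lie in their segments, with endpoints $t$, and that the free entries are in order. Then $V$ is the sum of a term $V_i$ for each tied entry and a term for the free entries. All these terms are convex, by Pr\'ekopa's theorem. Under $\mu_x$ and given $J$, the thresholds have density proportional to $e^{-V^J}$, where
\[
V^J(t)=V(t)-\sum_{i\in J}V_i(t)+|t-x_J|^2/(2\sigma^2).
\]
For $g\in C_c^\infty(\R)$, the change of variables $z\mapsto z+sg(z)$ shows that
\[
-\nabla V(\tau)\cdot g(\tau)=\int\sum_i\{g'(z_i)-g(z_i)(z_i-x_i)/\sigma^2\}\,d\mu^\tau .
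\]
This is a conditional expectation of a sum of terms that, given $\mathcal X$, are independent and centred with bounded fourth moments. Also $|\nabla V_i(\tau)|\lesssim1+|x_i|$. So $\Gamma=\max_J|\nabla V^J(\tau)|$ satisfies $\E\Gamma^4=O(n^2)$.

For suitable constants $c,M$, outside an event of exponentially small probability, every segment has at least $cn$ entries with $|x_i|\le M$. Every threshold borders a tied segment. By \eqref{eq:probit}, we then have $\nabla^2V^J\succeq c_1nI$ on a fixed ball $|t-\tau|\le r_0$. Call the sample \emph{good} if, in addition, $\Gamma\le c_1r_0n/4$. This fails with probability $O(n^{-2})$.

For a good sample, put $u=t-\tau$ and let $\E_J$ denote expectation under the density above. Scaling about $\tau$ gives $\E_J[u\cdot\nabla V^J(t)]\le K$. By convexity,
\[
c_1n\,\E_J[|u|\min(|u|,r_0)]\le K+\Gamma\,\E_J|u| .
\]
The function $s\min(s,r_0)$ lies between $\omega(s)$ and $2\omega(s)$, where $\omega(s)=\int_0^s\min(y,r_0)\,dy$ is convex. Jensen's inequality now gives $\E_J|u|\lesssim\Gamma/n+n^{-1/2}$ for large $n$. By Borell's inequality, $\E_J|u|^2\lesssim\Gamma^2/n^2+1/n$.

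Given $(J,t)$, Lemma~\ref{lem:coup}(b) couples the entries outside $J$ to their counterparts under $\mu^\tau$, each within $|u|$. The $K$ entries in $J$ add $O(\log n)$ to the expected cost, since a draw from $\mu^\tau$ has the same unconditional law as $Z^0$. Thus good samples contribute $O(n^{1-b/2}+\log n)$ to $\E W_b^b(\mu_x,\mu^\tau)$, for $b\in\{a,2\}$.

For the remaining samples, note that $\mu_x$ lives on a cone. Scaling gives $\int z\cdot(z-x)\,d\mu_x\le\sigma^2n$, so $\int\|z\|_2^2\,d\mu_x\le2\sigma^2n+\|x\|_2^2$. By Cauchy--Schwarz, these samples contribute $O(1)$.
\end{proof}

\section*{Appendix C: Proof of Proposition \ref{prop:cov}}

Fix $r$ and $B$ as in the definition of a covered pair. For $j\in r\setminus A$, choose $y_j$ with $0<F_j(y_j)<1$, and put $x_j=\Phi^{-1}(F_j(y_j))$. Then
\begin{equation}\label{eq:cond}
P(Y_j\le y_j\mid Z_A)=\Phi\Big(\frac{x_j-b_j^TZ_A}{s_j}\Big),\qquad b_j=S_A^{-1}S_{Aj},\quad s_j^2=1-b_j^TS_Ab_j .
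\end{equation}
The values of \eqref{eq:cond} on a set of positive measure determine $(x_j/s_j,b_j/s_j)$. Given $S_A$, these determine $(x_j,b_j)$ smoothly. Next, $P(Y_j\le y_j,Y_k\le y_k\mid Z_A)$ has a positive derivative in the partial correlation of $Z_j$ and $Z_k$. So $S_A$ and these conditional probabilities on $\{Y_A\in B\}$ determine $S_r$. Likewise, if their derivatives in some direction vanish, so does the derivative of $S_r$.

\emph{Identifiability.} Let $P'$ satisfy \eqref{eq:id}. Theorem~\ref{thm:cons}(ii) gives $P'_A=P_A$. So the two models share $S_A$ and the map from $Y_A$ to $Z_A$. On $\{Y_A\in B\}$ we have $P'_r\ge P_r$ with equal total masses, so these measures agree there. Hence $S_r(\theta)=S_r(\theta_0)$. This applies to every covered pair, so $\theta=\theta_0$.

\emph{Information.} Suppose $v^T\Inf v=0$. Then $\ell_{(v,h^k)}\to0$ in $L^2$ for some sequence $h^k$. By \eqref{eq:coer}, $h^k$ converges in the norm on the right side of \eqref{eq:coer}. Its limit $h$ satisfies $m_{(v,h)}=0$ almost surely. Extend each $h_j$ continuously across the tied segments, linearly on bounded ones and by a constant on unbounded ones. Testing $\ell_{(v,h^k)}$ against indicators of univariate and bivariate orthants in $Z_A$ shows that $h_j=0$ for $j\in A$ and that $\partial_vS_A=0$.

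We check that $h_j$ and $h_j'$ grow at most polynomially, for $j\in r\setminus A$. The probability $P(j\in R\mid Y)$ does not depend on $Y_j$. It is therefore at least $\int\pi_r\,dF_j(y_j)$, a function of $Y_{r\setminus\{j\}}$ that is positive on $\{Y_A\in B\}$. Since $h_j\in L^2(E_j,f_j)$, it follows that $\int_{E_j}h_j^2e^{-U}dz_j<\infty$ for almost every value of the other entries with $Y_A\in B$.

Fix such a value. The equation $m_{(v,h)}=0$ reads $(h_je^{-U})'=qe^{-U}$, where $q$ is polynomially bounded in $z_j$. On a free segment unbounded above, $h_je^{-U}$ is integrable and has a limit, which must be zero. Thus $h_j=-e^U\int_{z_j}^\infty qe^{-U}$. Strong convexity of $U$ in $z_j$ now gives polynomial growth of $h_j$, and then of $h_j'$. The lower tail is symmetric.

We may therefore integrate $s_{(v,h)}$ over orthants by parts, conditionally on $Z_A$. Since $\E[s_{(v,h)}\mid Y_r]=0$ on $\{Y_A\in B\}$, the conditional probabilities above have derivative zero there, in the direction $(v,(h_j(x_j))_j)$. So $\partial_vS_r=0$. Hence $\partial_vS^c=0$, and $v=0$. \qed

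\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(1997)]{br}
Bickel, P.J., Ritov, Y.: Local asymptotic normality of ranks and covariates in transformation models. In: Festschrift for Lucien Le Cam, pp. 43--54. Springer (1997)

\bibitem[Borell(1974)]{borell}
Borell, C.: Convex measures on locally convex spaces. Ark. Mat. \textbf{12}, 239--252 (1974)

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. \textbf{22}, 366--389 (1976)

\bibitem[Ch\'erief-Abdellatif and N\"af(2026)]{cn}
Ch\'erief-Abdellatif, B.-E., N\"af, J.: Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449 (2026)

\bibitem[Cui et~al.(2018)]{cui}
Cui, R., Bucur, I.G., Groot, P., Heskes, T.: A novel Bayesian approach for latent variable modeling from mixed data with missing values. arXiv:1806.04610 (2018)

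\bibitem[Feldman and Gu(2026)]{fg}
Feldman, J., Gu, Y.: Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523 (2026)

\bibitem[Feldman and Kowal(2022)]{fk}
Feldman, J., Kowal, D.R.: Nonparametric copula models for multivariate, mixed, and missing data. arXiv:2210.14988 (2022)

\bibitem[Hamori et~al.(2019)]{hamori}
Hamori, S., Motegi, K., Zhang, Z.: Calibration estimation of semiparametric copula models with data missing at random. J. Multivariate Anal. \textbf{173}, 85--109 (2019)

\bibitem[Hoff(2007)]{hoff}
Hoff, P.D.: Extending the rank likelihood for semiparametric copula estimation. Ann. Appl. Stat. \textbf{1}, 265--283 (2007)

\bibitem[Hoff and Basu(2026)]{hb}
Hoff, P., Basu, S.: Extended rank regression for all ordinal data. arXiv:2607.25006 (2026)

\bibitem[Hoff et~al.(2014)]{hnw}
Hoff, P.D., Niu, X., Wellner, J.A.: Information bounds for Gaussian copulas. Bernoulli \textbf{20}, 604--622 (2014)

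\bibitem[Ledoux and Zhu(2019)]{lz}
Ledoux, M., Zhu, J.-X.: On optimal matching of Gaussian samples III. arXiv:1911.07579 (2019)

\bibitem[Murray et~al.(2013)]{murray}
Murray, J.S., Dunson, D.B., Carin, L., Lucas, J.E.: Bayesian Gaussian copula factor models for mixed data. J. Am. Stat. Assoc. \textbf{108}, 656--665 (2013)

\bibitem[Nazari and Arashi(2026)]{nazari}
Nazari, S., Arashi, M.: Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local--global shrinkage. arXiv:2609.13007 (2026)

\bibitem[Peyre(2011)]{peyre}
Peyre, R.: Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631 (2011)

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) \textbf{34}, 335--343 (1973)

\bibitem[Qin and Hobert(2018)]{qh}
Qin, Q., Hobert, J.P.: Wasserstein-based methods for convergence complexity analysis of MCMC with applications. arXiv:1810.08826 (2018)

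\bibitem[Rubin(1976)]{rubin}
Rubin, D.B.: Inference and missing data. Biometrika \textbf{63}, 581--592 (1976)

\bibitem[Segers et~al.(2014)]{segers}
Segers, J., van den Akker, R., Werker, B.J.M.: Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. Ann. Stat. \textbf{42}, 1911--1940 (2014)

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)

\bibitem[Yau(1976)]{yau}
Yau, S.-T.: Some function-theoretic properties of complete Riemannian manifold and their applications to geometry. Indiana Univ. Math. J. \textbf{25}, 659--670 (1976)

\end{thebibliography}

\end{document}
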